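# HIGH RELATIVE ACCURACY OF AN INVERSE-FREE KRYLOV ITERATION WITH DEFLATION BY RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation by restriction is analyzed in floating point arithmetic, without overflow or underflow, for $Ax=\lambda Bx$ with $A$ and $B$ positive definite. If the projection is repeated a logarithmic number of times, the deflation preserves high relative accuracy, even when the wanted eigenvalues are multiple or their ratios exceed the reciprocal of the unit roundoff. This leads to a randomized variant of the inverse-free preconditioned Krylov subspace method that, given bounds on the problem parameters, finds the $\ell$ smallest eigenvalues with high probability using one fixed preconditioner. The bound on the relative errors, valid when it is sufficiently small, is the unit roundoff times the larger condition number of the diagonally scaled $A$ and $B$, up to logarithms and to polynomial factors in the dimension and the preconditioned condition number. For the smallest singular values of a matrix $C$ of full column rank, products with $C$ and $C^T$ alone give a bound that is linear, up to logarithms, in the condition number of $C$ with its columns normalized.

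*2020 Mathematics Subject Classification.* Primary: 65F15; Secondary: 65G50.

*Key words and phrases.* Generalized eigenvalue problem, singular values, deflation, preconditioning, high relative accuracy.

## 1. Introduction.

We consider computing the $\ell$ smallest eigenvalues $\lambda_1\le\dots\le\lambda_\ell$ of

$$Ax=\lambda Bx, \tag{1}$$

where $A$ and $B$ are $n\times n$ symmetric positive definite matrices available through products with vectors. With $A=C^TC$ and $B=I$, this includes finding the smallest singular values of a large sparse matrix $C$.

The inverse-free preconditioned Krylov subspace method of Golub and Ye [9] computes $\lambda_1$ without solving systems with $A$ or $B$. Liang and Ye [14] adapted it to singular values, with the aim of computing tiny ones accurately. For the same purpose they reach further eigenvalues through deflation by restriction, which projects the iterates onto the $B$-orthogonal complement of the converged eigenvectors. In [15] they prove that the deflated method converges to some eigenvalue, and converges linearly to the desired one when started below its successor. That theory assumes exact arithmetic and exact converged eigenvectors. It leaves open the question that motivated the scheme: how accurately can such an iteration compute several tiny eigenvalues?

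For dense methods the standard was set by Demmel and Veselić [6]. Relative errors of Jacobi-type methods are governed by the condition number *after diagonal scaling*, which can be modest when the ordinary condition number is enormous. For singular values, the governing quantity is the first power of the condition number of $C$ with its columns normalized. See [5, 7, 16] for developments. These methods transform the whole matrix at cubic cost.

Less is known for iterative methods. The recent convergence results [1, 3] concern exact arithmetic. So does the gap-free analysis of deflation with inexact eigenvectors by Allen-Zhu and Li [2]. Kacham and Woodruff [11] analyze such a deflation for the largest singular values, at a precision that depends on the ordinary condition number. Kressner, Ma and Shao [13] give a normwise rounding error analysis of preconditioned inverse iteration for $\lambda_1$. Ye [20] obtains accurate small eigenvalues by applying $A^{-1}$ with errors that are small relative to $\|A^{-1}\|$. For $\lambda_j$, a bound of that kind carries the factor $\lambda_j/\lambda_1$. Wu and Stathopoulos [19] recover the accuracy lost on $C^TC$ in a second stage with an indefinite augmented matrix. For linear systems, stable preconditioned normal equations are studied in [8].

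The factor $\lambda_j/\lambda_1$ is the main obstacle. A preconditioner that approximates $A^{-1}$ magnifies an error along the first eigenvector by about this factor, relative to the $j$th eigenvector. It can exceed the reciprocal of the unit roundoff $\mathbf u$ even when the data determine every eigenvalue to nearly full precision.

In this paper, we show that deflation by restriction overcomes this obstacle if the projection is repeated $s$ times, where $s$ grows only like $\log(\lambda_\ell/\lambda_1)$. Let $\delta$ be the relative accuracy of the basic operations in the norms defined by $A$ and $B$. It is bounded in terms of $\mathbf u$ and the scaled condition numbers in Section 2, and we assume that $\ell^3s\sqrt\delta$ is small. Let $\kappa$ be the preconditioned condition number of $A$, and let $d$ be the largest matrix dimension involved. We prove three results.

- With high probability and without any gap assumption, an inverse-free iteration computes $\lambda_1,\dots,\lambda_\ell$ to any small relative tolerance down to $O(\ell^{5/2}s\sqrt d\,\kappa\,\delta\log(1/\delta))$. Up to logarithms, each eigenvalue takes $\sqrt{\kappa/g}$ steps. Here $g$ is a known relative gap or, if there is none, the tolerance divided by $\ell$ (Theorem 4.3).
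- If the relative gaps are sufficiently large compared with $\delta$, the iteration and the deflation contribute only errors of second order in $\delta$, up to logarithms. The first order error is that of evaluating one Rayleigh quotient (Theorem 4.4).
- For singular values, column scaling and products with $C$ and $C^T$ suffice to attain the Demmel–Veselić bound, up to logarithms and polynomial factors in the dimension. Neither the bound nor its hypothesis squares the scaled condition number (Theorem 5.2).

To our knowledge, these are the first guarantees of high relative accuracy for a preconditioned eigensolver with deflation. They concern a variant of the method of [9, 15], with random starting vectors, a Chebyshev recurrence in place of the Rayleigh–Ritz projection, and parameter bounds supplied as input. We make no claim about existing implementations.

Section 2 reviews the deflated Krylov subspace and specifies the arithmetic. Section 3 analyzes the deflation and Section 4 the iteration. Section 5 treats singular values, and Section 6 contains some remarks. We write $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_M$ for the norm $(x^TMx)^{1/2}$ and its induced operator norm. Constants in $O(\cdot)$ are absolute. The letter $c$ denotes a sufficiently small absolute constant, and $K,K_0,K_1,\dots$ denote sufficiently large ones.

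## 2. Inverse-free Krylov Subspaces and Rounding Errors.

Let $\rho(x)=x^TAx/x^TBx$. The preconditioner is a matrix $N$ with $n$ rows and at most $d$ columns such that

$$\kappa^{-1}A^{-1}\preceq NN^T\preceq A^{-1}. \tag{2}$$

For example, $N$ may be diagonal or the inverse of an incomplete Cholesky factor, suitably scaled. Let $P$ be the $B$-orthogonal projector that annihilates the converged eigenvectors. By [15, Lemma 3.1] and a congruence transformation, for square $N$ the deflated method works in subspaces of the form

$$PN\,\mathcal K_m\big(N^TP^T(A-\alpha B)PN,\;p\big), \tag{3}$$

where $\mathcal K_m(H,p)=\operatorname{span}\{p,Hp,\dots,H^mp\}$ and $\alpha$ is a shift. We use the same subspaces, with $P$ defined by the computed vectors.

We assume the standard model of binary floating point arithmetic, without overflow or underflow. We use the usual componentwise bounds [10, Chapters 3 and 8]: a computed inner product, matrix–vector product or triangular solve of size at most $d$ is exact for data with relative perturbations $O(d\mathbf u)$. Put

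$$|||E|||=\max\{\|E\|_A,\|E\|_B\}.$$

We say that the arithmetic has *accuracy* $\delta$ if the following hold.

**(A1)** Every diagonal $E$ with $\|E\|\le4d\mathbf u$ satisfies $|||E|||\le\delta$.

**(A2)** For $M\in\{A,B\}$, the computed $Mx$ has an error of $M^{-1}$-norm at most $\delta\|x\|_M$.

**(A3)** The computed $Np$ has an error of $A$-norm at most $\delta\|p\|$. The computed $N^Tr$ has an error of 2-norm at most $\delta\|r\|_{A^{-1}}$.

Rounding in inner products and linear combinations multiplies the vectors involved by matrices $I+E$, with $E$ as in (A1). By duality, (A1) also holds in the $A^{-1}$- and $B^{-1}$-norms. In particular, $x^TAx$, $x^TBx$ and $\rho(x)$ are computed with relative errors $O(\delta)$. No statistical assumption is made on rounding errors.

For positive definite $M$, let $D_M=\operatorname{diag}(M)^{1/2}$ and $\kappa_s(M)=\operatorname{cond}(D_M^{-1}MD_M^{-1})$. Then $\chi(C)=\kappa_s(C^TC)^{1/2}$ is the condition number of $C$ with its columns normalized.

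**Proposition 2.1.** *Provided the stated value is at most $c$, the parts of (A1) and (A2) concerning $M\in\{A,B\}$ hold with*

1. *$\delta=O(d^{3/2}\mathbf u\,\kappa_s(M))$, if $M$ is given by its entries;*
2. *$\delta=O(d^{3/2}\mathbf u\,\chi(C))$, if $M=C^TC$ is applied as $C^T(Cx)$;*
3. *$\delta=O(d^{3/2}\mathbf u\operatorname{cond}(L))$, if $M=L^{-1}L^{-T}$ is applied by triangular solves.*

*For diagonal $N$, (A3) follows from (A1). For $N=U^{-1}$ with $U$ triangular, (A3) holds, under the same proviso, with $\delta=O(d^{3/2}\mathbf u\,(\kappa\,\kappa_s(A))^{1/2})$.*

*Proof.* A diagonal $E$ commutes with $D_M$, so $\|E\|_M\le\kappa_s(M)^{1/2}\|E\|$. Also $\|E\|_M\le\operatorname{cond}(M)^{1/2}\|E\|$. This gives (A1).

For (A2) we use $\|\,|X|\,\|\le\sqrt d\,\|X\|$, after scaling in the first two cases. In case 1 the computed product is $(M+X)x$ with $|X|\le O(d\mathbf u)|M|$. Hence $\|M^{-1/2}XM^{-1/2}\|=O(d^{3/2}\mathbf u\,\kappa_s(M))$. In case 2 it is
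$$(C+X_2)^T(C+X_1)x=C^T(I+F_2)^T(I+F_1)Cx,$$
where $F_i=X_iC^+$ has norm $O(d^{3/2}\mathbf u\,\chi(C))$. Case 3 has the same form with $C=L^{-T}$, because $(L+X)^{-1}=L^{-1}(I+XL^{-1})^{-1}$.

For (A3), note that $\|A^{1/2}N\|\le1$. This settles the diagonal case. In the triangular case the computed products are $N(I+F_1)p$ and $(I+F_2)^TN^Tr$, with $\|F_i\|=O(d^{3/2}\mathbf u\operatorname{cond}(UD_A^{-1}))$. By (2), $\operatorname{cond}(UD_A^{-1})^2\le\kappa\,\kappa_s(A)$. □

Case 3 covers a matrix given as $LDL^T$, with $L$ well conditioned and $D$ any positive diagonal matrix, as in [20]. Its eigenvalues are those of the pencil $(D,L^{-1}L^{-T})$.

## 3. Analysis of Deflation in Floating Point Arithmetic.

We store the computed eigenvectors in $V=[v_1,\dots,v_j]$ and approximations to $Bv_i$ in $W=[w_1,\dots,w_j]$. Both matrices are initially empty. Repeating a projection is a classical way to restore orthogonality [4]. Here it must also make the error small in the $B$-norm relative to the $A$-norm of the input.

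---

**Algorithm 3.1** Deflation by restriction with $s$ sweeps

1. $\Pi(y)$: repeat $y\leftarrow y-V(W^Ty)$ $s$ times and return $y$.
2. $\Pi'(r)$: repeat $r\leftarrow r-W(V^Tr)$ $s$ times and return $r$.
3. $\mathrm{Lock}(x)$: set $x\leftarrow\Pi(x)$, $v=x/(x^TBx)^{1/2}$ and $w=\Pi'(Bv)$; then append $v$ to $V$ and $w$ to $W$.

---

From now on $1\le\ell<n$, and $s\ge2$ is an integer with

$$\delta^{\,s-2}\le\lambda_1/\lambda_\ell,\qquad \ell^3s\sqrt\delta\le c. \tag{4}$$

For instance, $s=3$ satisfies the first inequality whenever $\lambda_\ell/\lambda_1\le1/\delta$. We put $\Delta=\ell^{3/2}s\delta$.

Let $\mathcal V$ be the range of $V$, let $\mathcal S$ be its $B$-orthogonal complement, and let $P=P_j$ be the exact $B$-orthogonal projector onto $\mathcal S$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the pencil restricted to $\mathcal S$. The first lemma controls these objects by determinants, so no eigenvalue gaps enter.

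**Lemma 3.1.** *Let $1\le j<n$ and $\rho(v_i)\le(1+\varepsilon_0)\lambda_i$ for $i\le j$, where $\varepsilon_0\ge0$. Let $\Gamma$ be the Gram matrix of the vectors $v_i/\|v_i\|_B$ in the $B$-inner product. Assume $\|\Gamma-I\|_F\le1/2$ and $\zeta\ge j\varepsilon_0+\|\Gamma-I\|_F^2$. Then*

1. *$\rho(v_i)\ge e^{-\zeta}\lambda_i$ for $i\le j$, and $\rho(x)\le e^{\zeta}\lambda_j$ for nonzero $x\in\mathcal V$;*
2. *$e^{-\zeta}\lambda_{j+k}\le\mu_k\le\lambda_{j+k}$ for $1\le k\le n-j$;*
3. *$\|P\|_A^2=\|I-P\|_A^2\le e^\zeta$, and $|x^TAy|\le\sqrt\zeta\,\|x\|_A\|y\|_A$ for $x\in\mathcal V$ and $y\in\mathcal S$.*

*Proof.* We have $\operatorname{tr}(\Gamma-I)=0$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Thus $\log\det\Gamma\ge-\|\Gamma-I\|_F^2$. Let $\theta_i\ge\lambda_i$ be the Ritz values on $\mathcal V$. Hadamard's inequality gives

$$\prod_{i\le j}\lambda_i\le\prod_{i\le j}\theta_i=\frac{\det V^TAV}{\det V^TBV}\le\frac{\prod_{i\le j}\rho(v_i)}{\det\Gamma}\le e^\zeta\prod_{i\le j}\lambda_i. \tag{5}$$

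Part 1 follows by bounding all factors but one.

Interlacing gives $\mu_k\le\lambda_{j+k}$. Append to $V$ the first $k$ $B$-orthonormal eigenvectors of the restricted pencil. This leaves $\det\Gamma$ unchanged, so the same argument gives $\prod_{i\le k}\lambda_{j+i}\le e^\zeta\prod_{i\le k}\mu_i$. This proves part 2.

Let $X$ be a $B$-orthonormal basis of $\mathcal V$, so that $I-P=XX^TB$. The squares of the nonzero singular values of $A^{1/2}(I-P)A^{-1/2}$ are the eigenvalues of $(X^TAX)(X^TBA^{-1}BX)$. Each is at least one, because $I-P$ is a projector. By interlacing, $\det(X^TBA^{-1}BX)\le\prod_{i\le j}\lambda_i^{-1}$. By (5), the product of these eigenvalues is therefore at most $e^\zeta$, and so is the largest one.

Finally, $\|P\|_A$ and $\|I-P\|_A$ both equal the reciprocal of the sine of the smallest $A$-angle between $\mathcal V$ and $\mathcal S$. The squared cosine of that angle is at most $1-e^{-\zeta}\le\zeta$. □

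When $j$ vectors have been locked, we write

$$t=\lambda_{j+1},\qquad\|x\|_*^2=\|x\|_A^2+t\|x\|_B^2 .$$

The next theorem does not depend on how the vectors passed to Lock are found.

**Theorem 3.2.** *Assume (A1), (A2) and (4). Suppose that Lock has been called $j\le\ell$ times. Suppose that the argument of the $i$th call satisfied $\|P_{i-1}x\|_B\ge\|x\|_B/2>0$ and that its result satisfies $\rho(v_i)\le(1+\varepsilon_0)\lambda_i$, where $0\le\ell\varepsilon_0\le1/100$. Then Lemma 3.1 applies with*

$$\zeta=\ell\varepsilon_0+O(\ell\Delta^2)\le1/50 .$$

*If $j<\ell$, every computed $\Pi(y)$ has the form $(P+F)y$ and every computed $\Pi'(r)$ has the form $(P+F)^Tr$. The matrix $F$ depends on the call and satisfies*

$$\|Fz\|_*=O(\Delta)\|z\|_A\quad\text{for all }z. \tag{6}$$

*Proof.* Put $\delta_1=\ell s\delta$, $G=W^TV$, and $\tilde{\mathcal S}_i=\{x:w_1^Tx=\dots=w_i^Tx=0\}$. We prove by induction that, for $i,k\le j$,

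(a) $\|v_i\|_B=1+O(\delta)$, $\ \|v_i\|_A\le2\lambda_i^{1/2}$, $\ \|w_i\|_{B^{-1}}\le2$, $\ \|w_i\|_{A^{-1}}\le2\lambda_i^{-1/2}$;

(b) $|(G-I)_{ik}|\le K_1\delta_1\min\{1,(\lambda_k/\lambda_i)^{1/2}\}$;

(c) $|v_i^TBx|\le K_1\delta_1\|x\|_B$ for $x\in\tilde{\mathcal S}_i$, and $v_i$ is within $B$-distance $K_1\delta_1$ of $\tilde{\mathcal S}_{i-1}$.

For $j=0$ these are vacuous and $\Pi=\Pi'=I$. The constants in Step 1 may depend on $K_1$, but those in (11) and in Step 3 do not. We can therefore fix $K_1$ first and then the constant $c$ in (4).

*Step 1: the projector defined by the stored vectors.* For $k<i$ we have $\tilde{\mathcal S}_{i-1}\subset\tilde{\mathcal S}_k$, so (c) gives $|v_k^TBv_i|=O(\delta_1)$. Hence $\|\Gamma-I\|_F^2=O(\ell\Delta^2)$, which proves the first assertion.

Let $j<\ell$. By (b), $G$ is invertible. Put $\tilde Q=VG^{-1}W^T$ and $\tilde P=I-\tilde Q$. Then $\tilde P$ projects onto $\tilde{\mathcal S}_j$ along $\mathcal V$. Since $P$ has the same kernel,
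$$Z:=\tilde P-P=(I-P)\tilde P=ZP .$$
By (c), $\|Zy\|_B=O(\sqrt\ell\,\delta_1)\|\tilde Py\|_B$, and hence $\|Z\|_B=O(\Delta)$. The range of $Z$ lies in $\mathcal V$, so Lemma 3.1 yields

$$\|Zy\|_*=O(\sqrt t)\|ZPy\|_B=O(\Delta\sqrt t)\|Py\|_B=O(\Delta)\|y\|_A. \tag{7}$$

Consequently,

$$|||\tilde P|||,\ |||\tilde Q|||\le\tfrac32,\qquad\|\tilde Py\|_B\le\tfrac32t^{-1/2}\|y\|_A. \tag{8}$$

By (b), the entries of $G-I$ are $O(\delta_1)$. They remain so after the similarity transformation by $\operatorname{diag}(\lambda_i^{1/2})$. A Neumann series gives the same two bounds for $G^{-1}-I$. By (a), the matrix $Y=\tilde Q-VW^T=V(G^{-1}-I)W^T$ therefore satisfies

$$Y=\tilde QY\tilde Q,\qquad|||Y|||=O(\ell^2\delta_1). \tag{9}$$

*Step 2: the sweeps.* A computed sweep multiplies its argument by
$$(I+E_0')-\sum_{i\le j}(I+E_i')v_iw_i^T(I+E_i''),$$
with diagonal matrices as in (A1). Since $|||v_iw_i^T|||\le4$, this matrix equals $\tilde P+Y+E$ with $|||E|||=O(\ell\delta)$. A computed sweep of $\Pi'$ applies the transpose of such a matrix. It thus suffices to study $y_k=(\tilde P+Y+E_k)y_{k-1}$ for arbitrary $y_0$ and arbitrary $E_k$ of this size. We have

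$$\begin{aligned}\tilde Py_k&=\tilde Py_{k-1}+\tilde PE_ky_{k-1},\\ \tilde Qy_k&=(Y+\tilde QE_k)\tilde Qy_{k-1}+\tilde QE_k\tilde Py_{k-1}.\end{aligned} \tag{10}$$

By (4) and (9), $|||Y+\tilde QE_k|||\le\sqrt\delta$. Let $M\in\{A,B\}$. The sum $\|\tilde Py_k\|_M+\|\tilde Qy_k\|_M$ grows by a factor of at most $1+O(\ell\delta)$ per sweep, so it is $O(\|y_0\|_M)$ for $k\le s$. It follows from (10) that

$$\|\tilde P(y_s-y_0)\|_M=O(\delta_1)\|y_0\|_M,\qquad\|\tilde Qy_s\|_M\le\delta^{s/2}\|\tilde Qy_0\|_M+O(\ell\delta)\max_{k<s}\|\tilde Py_k\|_M .$$

We also need the $B$-norms of these vectors in terms of $\|y_0\|_A$. By (8) and the bounds for $M=A$,
$$\|\tilde Py_k\|_B=O(t^{-1/2})\|y_0\|_A,\qquad\|\tilde P(y_s-y_0)\|_B=O(\delta_1t^{-1/2})\|y_0\|_A .$$
Moreover, $\|\tilde Qy_0\|_B\le\frac32\lambda_1^{-1/2}\|y_0\|_A$, and (4) gives $\delta^{s/2}\le\delta(\lambda_1/t)^{1/2}$. Thus the product of the $s$ sweep matrices is $\tilde P+\tilde F$, where

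$$|||\tilde F|||=O(\delta_1),\qquad\|\tilde Fz\|_B=O(\delta_1t^{-1/2})\|z\|_A\quad\text{for all }z. \tag{11}$$

Now (6) follows from (7) and (11), with $F=Z+\tilde F$.

*Step 3: the next call of Lock.* Let $x$ be its argument and $v,w$ its results. We have $\|\Pi(x)\|_B\ge\|x\|_B/3$, and $\Pi(x)$ is within $B$-distance $O(\delta_1)\|x\|_B$ of $\tilde Px$. Hence $\|v\|_B=1+O(\delta)$ and $\|\tilde Qv\|_B=O(\delta_1)$. This gives the second part of (c), and also $|w_i^Tv|=O(\delta_1)$ for $i\le j$. The bound on $\|v\|_A$ follows from the hypothesis on $\rho(v)$.

Let $b$ be the computed $Bv$. Then $\|b-Bv\|_{B^{-1}}=O(\delta)$ and $w=(\tilde P+\tilde F)^Tb$. The bounds on $w$ in (a) follow from (8) and (11) by duality. For $k\le j$ we have $\tilde Pv_k=0$, so
$$|w^Tv_k|=|b^T\tilde Fv_k|=O(\delta_1)(\lambda_k/t)^{1/2}.$$
Also $w^Tv=b^T(v-\tilde Qv+\tilde Fv)=1+O(\delta_1)$. This proves (b).

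Finally, if $z\in\tilde{\mathcal S}_{j+1}$, then $0=w^Tz=b^T(z+\tilde Fz)$. Hence $|v^TBz|=O(\delta_1)\|z\|_B$, which completes (c). □

**Remark 1.** The number of sweeps has to grow with $\log(\lambda_\ell/\lambda_1)$. Take $A=\operatorname{diag}(\lambda_1,1)$, $B=I$ and $N=A^{-1/2}$. Suppose the only error is a normalization error $\eta$ of order $\mathbf u$, so that $v_1=w_1=(1-\eta)^{1/2}e_1$. Then $\Pi=\operatorname{diag}(\eta^s,1)$, and the matrix generating the Krylov subspace in (3) becomes
$$\operatorname{diag}\big(\eta^{2s}(1-\alpha/\lambda_1),\ 1-\alpha\big).$$
If $\lambda_1\ll\eta^{2s}$ and $\alpha$ is near $\lambda_2=1$, its dominant eigenvalue is large and negative. That eigenvalue belongs to the direction that was supposed to be deflated.

## 4. Analysis of the Inverse-free Iteration.

We now construct the vectors to be locked. Put

$$\Lambda=\log(1/\delta),\qquad\xi=\sqrt d\,\kappa\Delta\Lambda .$$

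The inner iteration is a Chebyshev recurrence in the subspace (3). Inner iterations at a fixed shift go back to the methods described in [12, 17]. The recurrence is homogeneous, so it may be rescaled by powers of two.

---

**Algorithm 4.1** $\mathrm{Filter}(p_0,\alpha,\beta,g)$

1. Set $p_{-1}=0$ and $m=\lceil K_0\Lambda\sqrt{\kappa/g}\,\rceil$.
2. **for** $k=0,\dots,m-1$ **do**
3. &emsp; $x=\Pi(Np_k)$; $\ r=\Pi'(Ax-\alpha Bx)$;
4. &emsp; $p_{k+1}=(2+\beta)p_k-\frac1{16}N^Tr-p_{k-1}$.
5. **end for**
6. Return $p=p_m$ and $x=\Pi(Np_m)$.

---

The outer iteration raises a lower bound $\nu$ for the next eigenvalue. A *sign vector* has independent entries, uniform on $\{-1,1\}$. The input $\gamma$ is a lower bound for the relative gaps and may be zero.

---

**Algorithm 4.2** Inverse-free iteration with deflation by restriction

1. **Input:** $\ell,s,\kappa,\delta,\gamma$, a tolerance $\varepsilon$, and a failure probability $\pi_0\in(0,1/2)$. Set $R=\lceil K_0\log(\ell\Lambda/\pi_0)\rceil$.
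2. **for** $j=0,\dots,\ell-1$ **do**
3. &emsp; For $R$ sign vectors $p$, compute $x=\Pi(Np)$. Set $\nu=1/(6\kappa\max x^TBx)$ and $\tau=1$.
4. &emsp; Set $\alpha=(1+3\tau)\nu$ and $g=\max\{\tau,\gamma\}$. Set $\beta=\gamma/(100\kappa)$ if $\tau\le\gamma/16$, and $\beta=0$ otherwise.
5. &emsp; Run $\mathrm{Filter}(\cdot,\alpha,\beta,g)$ on $R$ new sign vectors. Accept an output $(p,x)$ if $x^TAx>p^Tp/(100d\kappa)$ and $\rho(x)\le(1+\tau)\alpha$.
6. &emsp; If none is accepted, set $\nu\leftarrow(1+\tau)\nu$ and go to line 4.
7. &emsp; If $\tau>\varepsilon/(100\ell)$, set $\tau\leftarrow\tau/2$ and go to line 4. Otherwise keep an accepted $(p,x)$.
8. &emsp; (Optional, for $\gamma>0$.) Set $(p,x)\leftarrow\mathrm{Filter}(p,\nu,\gamma/(100\kappa),\gamma)$.
9. &emsp; Call $\mathrm{Lock}(x)$ and set $\hat\lambda_{j+1}=\rho(v_{j+1})$.
10. **end for**

---

At stage $j$, write $\mu=\mu_1$, $J=PN$ and $H_\alpha=\frac1{16}J^T(A-\alpha B)J$. The next lemma shows that the deflated operator is well scaled and is applied with a small normwise error, however large $t/\lambda_1$ is.

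**Lemma 4.1.** *Assume (2), (A3) and the hypotheses of Theorem 3.2, with $j<\ell$. Let $0\le\alpha\le5\mu$.*

1. *We have $\|Jp\|_*\le2\|p\|$ and $\|H_\alpha\|\le1$. The range of $J$ is $\mathcal S$, and $\|p\|^2\le\kappa\|Jp\|_A^2$ for $p\perp\ker J$.*
2. *The computed $\Pi(Np)$ is within $O(\Delta)\|p\|$ of $Jp$ in the $*$-norm. The computed iterates of Algorithm 4.1, for $0\le\beta\le1$, satisfy*
$$p_{k+1}=((2+\beta)I-H_\alpha)p_k-p_{k-1}+f_k,\qquad\|f_k\|\le\eta(\|p_k\|+\|p_{k-1}\|), \tag{12}$$
*with $\eta=O(\Delta)$.*
3. *If $\alpha\ge\mu$, the smallest eigenvalue of $H_\alpha$ on $(\ker J)^\perp$ is at most $-(\alpha/\mu-1)/(16\kappa)$. Suppose also that $\lambda_{j+2}\ge(1+\gamma)\lambda_{j+1}$, $0<\gamma\le1$, $\zeta\le\gamma/8$ and $\alpha\le(1+\gamma/4)\mu$. Then its other eigenvalues on that subspace are at least $\gamma/(100\kappa)$.*

*Proof.* Lemma 3.1 gives $\|Py\|_*\le2\|y\|_A$, and (2) gives $\|Np\|_A\le\|p\|$. On $\mathcal S$ we have $|x^T(A-\alpha B)x|\le4\|x\|_A^2$. These prove the first two bounds. For $x\in\mathcal S$, the vector $p=N^T(NN^T)^{-1}x$ satisfies $Jp=x$ and $\|p\|^2\le\kappa\|x\|_A^2$. Projecting it onto $(\ker J)^\perp$ completes part 1.

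The first claim of part 2 follows from (A3) and (6). The norm $\|\cdot\|^*$ dual to $\|\cdot\|_*$ satisfies
$$\|r\|^*\le\min\{\|r\|_{A^{-1}},\ t^{-1/2}\|r\|_{B^{-1}}\}.$$
Since $\alpha\le5t$, the computed residual therefore differs from $(A-\alpha B)Jp_k$ by $O(\Delta)\|p_k\|$ in this norm, and it has norm $O(\|p_k\|)$. By duality, $\|P^Tr\|_{A^{-1}}\le2\|r\|^*$ and $\|F^Tr\|_{A^{-1}}=O(\Delta)\|r\|^*$. Applying (A3) once more gives (12).

For part 3, first take $p\perp\ker J$ such that $Jp$ minimizes $\rho$ on $\mathcal S$. Then
$$16p^TH_\alpha p=(1-\alpha/\mu)\|Jp\|_A^2\le(1-\alpha/\mu)\|p\|^2/\kappa .$$
Under the additional assumptions, Lemma 3.1 gives $\mu_2\ge(1+\gamma/2)\mu$. On a subspace of codimension one in $(\ker J)^\perp$, we then have
$$16p^TH_\alpha p\ge(1-\alpha/\mu_2)\|Jp\|_A^2\ge\gamma\|p\|^2/(6\kappa).$$
The minimax principle completes the proof. □

For a symmetric matrix $H$, let $H_+$ denote its positive part.

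**Lemma 4.2.** *Let $H$ be symmetric with $\|H\|\le1$, and let $\phi$ be a unit eigenvector for its smallest eigenvalue $-h\le0$. Let $0\le\beta\le1$ and $a=h+\beta>0$, and suppose $H$ has no eigenvalue in $(0,\beta)$. Let $p_k$ satisfy (12) with $H$ in place of $H_\alpha$, with $p_{-1}=0$ and $0<\eta\le1/2$. Assume $|\phi^Tp_0|\ge\omega\|p_0\|>0$ and*

$$m\sqrt a\ge K\log(1/\eta),\qquad\eta m\le c\,\omega\sqrt a. \tag{13}$$

*Then*

$$|\phi^Tp_m|\ge\frac\omega4\|p_m\|,\qquad p_m^TH_+p_m=O\Big(\frac{\eta^2}{\omega^2a}\Big)(\phi^Tp_m)^2 .$$

*Proof.* Normalize $\|p_0\|=1$. Define matrices $U_k$ by $U_{-1}=0$, $U_0=I$ and $U_{k+1}=((2+\beta)I-H)U_k-U_{k-1}$. Then

$$p_k=U_kp_0+\sum_{i<k}U_{k-1-i}f_i. \tag{14}$$

Define $\theta>0$ by $2\cosh\theta=2+a$, so that $\theta$ is comparable to $\sqrt a$. The formulas for Chebyshev polynomials of the second kind give
$$U_k\phi=u_k\phi,\qquad\|U_k\|=u_k:=\frac{\sinh((k+1)\theta)}{\sinh\theta}=O(e^{k\theta}/\theta).$$
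Also $u_m\ge ce^{m\theta}/\theta$, because $m\theta\ge1$.

Let $b=\max_{k\le m}\theta e^{-k\theta}\|p_k\|$. From (14), $b\le O(1)+O(\eta m/\theta)\,b$. Hence $b=O(1)$ by (13), and $\|f_i\|=O(\eta e^{i\theta}/\theta)$. Using (14) again,
$$\|p_m-U_mp_0\|=O(\eta m/\theta)\,u_m\le\omega u_m/2 .$$
Therefore $|\phi^Tp_m|\ge\omega u_m/2$ and $\|p_m\|\le2u_m$, which proves the first claim.

Every positive eigenvalue $\lambda$ of $H$ lies in $[\beta,1]$. Write $2+\beta-\lambda=2\cos\varphi$ with $0\le\varphi\le\pi/3$. The corresponding eigenvalue of $U_k$ has modulus at most $\min\{k+1,1/\sin\varphi\}$, and $\sqrt\lambda\le2\sin\varphi+\sqrt\beta$. Thus $\|H_+^{1/2}U_k\|=O(1+k\theta)$, and (14) gives

$$\|H_+^{1/2}p_m\|=O(1+m\theta)+O(\eta/\theta)\sum_{i<m}(1+(m-i)\theta)e^{i\theta}=O(\eta e^{m\theta}/\theta^2).$$

In the last step we used $1+m\theta\le\eta e^{m\theta}$, which follows from (13). Dividing by $|\phi^Tp_m|\ge\omega u_m/2$ proves the second claim. □

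We can now state the main result.

**Theorem 4.3.** *Let $A$ and $B$ be positive definite, and assume (2), (A1)–(A3) and (4). Let $K\ell\xi\le\varepsilon\le1/100$. Suppose either that $\gamma=0$, or that $\varepsilon\le\gamma\le1$ and*

$$\lambda_{i+1}\ge(1+\gamma)\lambda_i\qquad(1\le i\le\ell). \tag{15}$$

*Then, with probability at least $1-\pi_0$, Algorithm 4.2 without line 8 returns values satisfying*

$$|\hat\lambda_j-\lambda_j|\le\varepsilon\lambda_j\qquad(1\le j\le\ell),$$

*and it does so after*

$$O\Big(\ell R\Lambda^2\sqrt{\kappa/\max\{\gamma,\varepsilon/\ell\}}\Big) \tag{16}$$

*products with each of $A$, $B$, $N$ and $N^T$. Each product is accompanied by $O(s\ell n+d)$ further operations.*

*Proof.* We verify the hypotheses of Theorem 3.2 stage by stage, with $\varepsilon_0=\varepsilon/(10\ell)$. Then $\zeta\le\varepsilon/8$, so $\zeta\le\gamma/8$ if $\gamma>0$. Throughout, $\tau\ge\varepsilon/(200\ell)\ge K\xi/200$.

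For a fixed unit vector $\phi$ and a sign vector $p$, we have $\mathbb E(\phi^Tp)^2=1$ and $\mathbb E(\phi^Tp)^4\le3$. The Paley–Zygmund inequality gives

$$\Pr\{|\phi^Tp|\ge1/2\}\ge3/16. \tag{17}$$

Each $\phi$ used below is determined before the corresponding batch of $R$ sign vectors is drawn. Call a batch *good* if one of its vectors satisfies $|\phi^Tp|\ge1/2$. We first analyze a run in which all batches are good.

*Initialization.* Let $\phi$ be a top eigenvector of $J^TBJ$. By Lemma 4.1, its eigenvalue is at least $1/(\kappa\mu)$. So one vector in line 3 has $\|Jp\|_B^2\ge1/(4\kappa\mu)$, and its computed $x^TBx$ is at least $1/(5\kappa\mu)$. Every computed value is $O(d/\mu)$. Hence $c\mu/(d\kappa)\le\nu\le\mu$. We will show that $\nu\le\mu$ persists. It implies $\alpha\le(1+4\tau)\mu\le5\mu$, so Lemma 4.1 applies.

*An accepted vector is accurate.* Let $(p,x)$ be accepted, and put $y=Jp\in\mathcal S$. The first acceptance test and Lemma 4.1 give

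$$\|p\|=O(\sqrt{d\kappa})\|y\|_A,\qquad\|x-y\|_*=O(\xi)\|y\|_A. \tag{18}$$

The second test gives $\rho(x)\le11t$. Thus $x-y$ has relative size $O(\xi)$ in both the $A$-norm and the $B$-norm, and $\rho(y)=(1+O(\xi))\rho(x)$. It follows that

$$\mu\le\rho(y)\le(1+O(\xi))(1+\tau)(1+3\tau)\nu\le(1+8\tau)\nu. \tag{19}$$

*A rejection preserves $\nu\le\mu$.* Suppose the computed $(1+\tau)\nu$ exceeds $\mu$. We show that some output is accepted. Here $\alpha\ge(1+\tau/2)\mu$, so the smallest eigenvalue $-h$ of $H_\alpha$ satisfies $h\ge\tau/(32\kappa)$. Its unit eigenvector $\phi$ is orthogonal to $\ker J$.

There is no eigenvalue in $(0,\beta)$. This is trivial if $\beta=0$, and otherwise it follows from part 3 of Lemma 4.1. In both cases $a=h+\beta\ge g/(512\kappa)$. Take $\omega=1/(2\sqrt d)$ and $\delta\le\eta=O(\Delta)$. Then (13) holds, by the choice of $m$ and because $g\ge K\xi/200$.

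For a starting vector with $|\phi^Tp_0|\ge1/2$, Lemma 4.2 shows that the output $p$ satisfies
$$p^TH_\alpha p\le\Big(-\frac{\tau}{32\kappa}+O\Big(\frac{d\kappa\Delta^2}{g}\Big)\Big)(\phi^Tp)^2<0,$$
since $\tau g\ge(K\xi/200)^2$. So $y=Jp$ has $\rho(y)<\alpha$, and
$$\|y\|_A^2\ge(\phi^Tp)^2/\kappa\ge\|p\|^2/(64d\kappa).$$
As above, the computed $x$ differs from $y$ by a relative amount $O(\xi)$ in both norms. It therefore passes both tests.

*Locking.* By (6) and (18), $v_{j+1}$ is a multiple of $y+e$, where $\|e\|_*=O(\xi)\|y\|_A$. Also $\|Px\|_B\ge\|x\|_B/2$. With the final value of $\tau$, (19) gives
$$\rho(v_{j+1})\le(1+9\tau)\mu\le(1+\varepsilon_0)\lambda_{j+1}.$$
This closes the induction. After the last stage, Lemma 3.1 gives
$$e^{-\varepsilon/8}\lambda_j\le\rho(v_j)\le(1+\varepsilon_0)\lambda_j$$
for all $j\le\ell$. Evaluating $\rho(v_j)$ adds a relative error $O(\delta)$, so the error bound follows.

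*Cost and probability.* At $\tau=1$ there are $O(\log(2d\kappa))$ rejections. By (19), there are $O(1)$ rejections at each later value of $\tau$. Both $d\kappa$ and $\ell/\varepsilon$ are at most $\delta^{-2}$, so a stage uses $O(\Lambda)$ batches. This proves (16).

If some batch is not good, the first such batch is among the first $O(\ell\Lambda)$. By (17), this has probability at most $O(\ell\Lambda)(13/16)^R\le\pi_0$. □

The optional line 8 restarts from the current approximation, as the method of [9] does. When there are gaps, it moves the factors involving $d$, $\kappa$, $\ell$ and $s$ above into a second order term. Put

$$\psi=\ell\sqrt d\,\kappa^{3/2}\Lambda\xi=\ell^{5/2}d\,\kappa^{5/2}s\,\delta\Lambda^2 .$$

**Theorem 4.4.** *Assume (2), (A1)–(A3), (4) and (15), with $K_2\psi\le\gamma\le1$. Run Algorithm 4.2 with line 8 and with $\varepsilon=K\ell\xi$. Then, with probability at least $1-\pi_0$, the cost is bounded by (16) and*

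$$|\rho(v_j)-\lambda_j|=O(\psi^2/\gamma)\,\lambda_j\qquad(1\le j\le\ell).$$

*On the same event, the sine of the angle between $v_j$ and the $j$th eigenvector is $O(\psi\gamma^{-3/2})$, in both the $A$- and the $B$-inner product.*

*Proof.* We repeat the induction with $\varepsilon_0=K_3\psi^2/(\ell\gamma)$, where $K_3$ is chosen before $K_2$. Then $\zeta\le2K_3\psi^2/\gamma\le\gamma/8$ and $\ell\varepsilon_0\le1/100$, so the analysis of lines 3–7 is unchanged. On entering line 8, the pair $(p,x)$ and the vector $y=Jp$ satisfy (18), and
$$\nu\le\mu\le\rho(y)\le(1+O(\xi))\nu .$$

Since $\|H_\nu-H_\mu\|=O(\xi)$, the recurrence in line 8 satisfies (12) for $H=H_\mu$, with $\eta=O(\xi)$. This matrix is positive semidefinite. It has a unit null vector $\phi\perp\ker J$, and its other eigenvalues on $(\ker J)^\perp$ are at least $\beta=\gamma/(100\kappa)$.

Write the component of $p$ in $(\ker J)^\perp$ as $(\phi^Tp)\phi+p'$ with $p'\perp\phi$. Then
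$$\beta\|p'\|^2\le p^TH_\mu p=O(\xi)\|y\|_A^2,$$
so $\|p'\|\le\|y\|_A/4$. As $\|y\|_A\le2(|\phi^Tp|+\|p'\|)$, (18) gives $|\phi^Tp|\ge\omega\|p\|$ with $\omega=c/\sqrt{d\kappa}$. Condition (13) holds with $a=\beta$, because $\gamma\ge K_2\psi$.

Now let $p$ denote the output of line 8, and again put $y=Jp$. Lemma 4.2 and the inequality $(\phi^Tp)^2\le\kappa\|y\|_A^2$ give

$$y^T(A-\mu B)y\le\epsilon_1^2\|y\|_A^2,\qquad\epsilon_1=O\Big(\frac{\psi}{\ell\sqrt\gamma}\Big),$$

and $\|p\|=O(\sqrt d\,\kappa)\|y\|_A$. As before, $\|Px\|_B\ge\|x\|_B/2$, and $v_{j+1}$ is a multiple of $v=y+e$ with $\|e\|_*=O(\xi)\|y\|_A$.

Split an arbitrary $z$ as $Pz+(I-P)z$. For the first part, use the Cauchy–Schwarz inequality for the form $A-\mu B$, which is semidefinite on $\mathcal S$. For the second part, use $B$-orthogonality and part 3 of Lemma 3.1. We obtain

$$|z^T(A-\mu B)y|\le2(\epsilon_1+\sqrt\zeta)\|z\|_A\|y\|_A. \tag{20}$$

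Take $z=e$ and note that $\xi\le\psi/\ell$. Then

$$\frac{\rho(v)}{\mu}-1\le O\big(\epsilon_1^2+\xi(\epsilon_1+\sqrt\zeta)+\xi^2\big)=O(1+\sqrt{K_3})\frac{\psi^2}{\ell\gamma}.$$

For large $K_3$ this is at most $\varepsilon_0$. Since $\mu\le\lambda_{j+1}$, the induction closes, and Lemma 3.1 gives the eigenvalue bound.

For the eigenvectors, expand $v=\sum_kc_kz_k$ in $B$-orthonormal eigenvectors of (1), and put
$$z=\sum_{k\ne j+1}\operatorname{sign}(\lambda_k-\mu)\,c_kz_k .$$
By (15) and $\zeta\le\gamma/8$, we have $|\lambda_k-\mu|\ge c\gamma(\lambda_k+t)$ for $k\ne j+1$. Hence (20) gives
$$c\gamma\|z\|_*^2\le z^T(A-\mu B)v=O(\psi/\sqrt\gamma)\|z\|_*\|v\|_A .$$
Since $\|z\|_*=\|v-c_{j+1}z_{j+1}\|_*$ and $\|v\|_A=O(\sqrt t)\|v\|_B$, both angle bounds follow. □

**Remark 2.** Suppose $A$ and $B$ are given by their entries. Adding the error of the final evaluation, Theorem 4.4 gives

$$|\hat\lambda_j-\lambda_j|=O(n\mathbf u)\big(|v_j|^T|A||v_j|+\lambda_j|v_j|^T|B||v_j|\big)+O(\psi^2/\gamma)\lambda_j .$$

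Apart from the factor $n$, the leading term is the first order sensitivity of $\lambda_j$ to rounding the entries of $A$ and $B$. It does not involve the preconditioner, the gaps, or the number of deflations.

## 5. Application to Singular Values.

Let $C\in\mathbb R^{d\times n}$ have full column rank. Suppose we are given a positive diagonal matrix $D$ and a number $\chi\ge2$, all consisting of powers of two, such that the singular values of $C_s=CD^{-1}$ lie in $[1/\chi,1]$. Such a choice exists with $\chi=O(\chi(C))$. The squared singular values of $C$ are the eigenvalues of

$$(A,B)=(C_s^TC_s,\ D^{-2}).$$

Taking $N=I$ would give $\kappa=\chi^2$, and this factor would enter the tolerance in Theorem 4.3. We avoid it by constructing a preconditioner from products with $C_s$ and $C_s^T$. As in LSQR [18], the two products are kept in separate, coupled recurrences. Put $q=1-1/\chi$ and

$$N=q\big((1-q)^2I+qC_s^TC_s\big)^{-1}C_s^T. \tag{21}$$

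**Lemma 5.1.** *Let $\delta=Kd^{3/2}\mathbf u\chi\log(1/\mathbf u)\le c$. The matrix (21) satisfies (2) with $\kappa=9$. Both $N$ and $N^T$ can be applied with $O(\chi\log(1/\mathbf u))$ products with $C_s$ and $C_s^T$, in such a way that (A1)–(A3) hold.*

*Proof.* The singular values of $C_sN$ on the range of $C_s$ are $q\sigma^2/((1-q)^2+q\sigma^2)$, where $\sigma\in[1-q,1]$. They lie in $[1/3,1]$, which gives (2). Conditions (A1) and (A2) follow as in Proposition 2.1.

Consider the linear map $\mathcal M:(y,z)\mapsto(y',z')$ given by
$$y'=y+C_sz,\qquad z'=z-C_s^Ty'.$$
Substitution shows that it preserves the quadratic form $\|y\|^2+y^TC_sz+\|z\|^2$. This form lies between $1/2$ and $3/2$ times $\|y\|^2+\|z\|^2$. In the associated norm, $q\mathcal M$ has norm $q$. One computed application of $q\mathcal M$ has relative error $O(\mathbf u')$, where $\mathbf u'=d^{3/2}\mathbf u$. We may assume $q+O(\mathbf u')\le1-1/(2\chi)$.

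Let $\mathcal R=(I-q\mathcal M)^{-1}$. Inverting the $2\times2$ block for each singular value gives
$$\mathcal R_{21}=-N,\qquad\mathcal R_{12}=N^T,\qquad\mathcal R_{22}=(1-q)\big((1-q)^2I+qA\big)^{-1}.$$
In particular, $\|C_s\mathcal R_{21}\|\le1$ and $\|C_s\mathcal R_{22}\|\le1$. Put $k_*=\lceil2\chi\log(1/\mathbf u)\rceil$.

To apply $N$, start from $a_0=(p,0)$ and compute $a_{k+1}=q\mathcal Ma_k+e_k$, where $e_k$ is the rounding error. Then $\|a_k\|=O((1-1/(2\chi))^k)\|p\|$ and

$$\sum_{k<k_*}a_k=\mathcal R\Big(a_0-a_{k_*}+\sum_{k<k_*}e_k\Big).$$

Thus the negative of the second block of this sum equals $Np$, up to an error of $A$-norm $O(\mathbf u'\chi)\|p\|$. We form the sum by pairwise summation. This adds an error of 2-norm, and hence of $A$-norm, at most
$$O(\mathbf u\log k_*)\sum_k\|a_k\|=O(\mathbf u\chi\log k_*)\|p\|.$$

To apply $N^T$, start from $a_0=0$ and compute $a_{k+1}=q\mathcal Ma_k+(0,r)+e_k$. The exact fixed point is $a_\infty=(N^Tr,\mathcal R_{22}r)$. Both $\|a_\infty\|$ and $\|r\|$ are $O(\|r\|_{A^{-1}})$. In the invariant norm, each step contracts $a_k-a_\infty$ by $1-1/(2\chi)$ and adds $O(\mathbf u')\|r\|_{A^{-1}}$. After $k_*$ steps, the first block equals $N^Tr$ up to $O(\mathbf u'\chi)\|r\|_{A^{-1}}$. This proves (A3). □

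**Theorem 5.2.** *Let $C$ have full column rank and singular values $\sigma_1\le\dots\le\sigma_n$, and let $D$ and $\chi$ be as above. Assume (4), with $\lambda_i=\sigma_i^2$ and with $\delta$ as in Lemma 5.1. Let*

$$K_4\,\ell^{5/2}s\,d^2\log^2(1/\mathbf u)\;\mathbf u\chi\le\varepsilon\le1/100,$$

*and let $\gamma$ be as in Theorem 4.3, so that $\gamma=0$ is allowed. Then, with probability at least $1-\pi_0$, Algorithm 4.2 with the preconditioner (21) and without line 8 gives*

$$|\hat\lambda_j^{1/2}-\sigma_j|\le\varepsilon\sigma_j\qquad(1\le j\le\ell).$$

*It uses $O\big(\ell R\chi\log^3(1/\mathbf u)/\sqrt{\max\{\gamma,\varepsilon/\ell\}}\big)$ products with $C$ and $C^T$.*

*Proof.* Scaling by $D$ is exact. Apply Theorem 4.3 and Lemma 5.1, noting that $\kappa=9$ and $\Lambda\le\log(1/\mathbf u)$. □

The ordinary condition number of $C$ enters only through the logarithm in $s$. In particular, the theorem applies to graded matrices with $\sigma_\ell/\sigma_1\gg1/\mathbf u$.

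## 6. Concluding Remarks.

For positive definite pencils, deflation by restriction preserves high relative accuracy in floating point arithmetic when the projection is repeated as in (4). It needs no eigenvalue gaps, and one preconditioner serves all the eigenvalues. Combined with an inverse-free Chebyshev iteration, it gives error bounds of the kind known for Jacobi methods. For a sparse pencil with bounded scaled condition numbers and relative gaps bounded below, diagonal preconditioning suffices. The work for fixed $\ell$ is then proportional to the number of nonzero entries, up to logarithmic factors.

The powers of $d$, $\ell$ and $\kappa$ are worst-case estimates that we have not optimized, and we have not tested the algorithm numerically. Theorem 3.2 and Lemma 4.1 do not rely on the Chebyshev choice of polynomial. It remains open whether the parameter-free Rayleigh–Ritz iteration of [9, 14], equipped with the same deflation, admits equally strong guarantees.

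## REFERENCES

[1] F. Alimisis, D. Kressner, N. Shao and B. Vandereycken, A preconditioned inverse iteration with an improved convergence guarantee, arXiv:2412.14665.

[2] Z. Allen-Zhu and Y. Li, Doubly accelerated methods for faster CCA and generalized eigendecomposition, arXiv:1607.06017.

[3] M. Baker and S. Pollock, Applying acceleration to Krylov subspace eigenvalue solvers, arXiv:2603.20590.

[4] J. W. Daniel, W. B. Gragg, L. Kaufman and G. W. Stewart, Reorthogonalization and stable algorithms for updating the Gram–Schmidt QR factorization, *Math. Comp.*, **30** (1976), 772–795.

[5] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić and Z. Drmač, Computing the singular value decomposition with high relative accuracy, *Linear Algebra Appl.*, **299** (1999), 21–80.

[6] J. Demmel and K. Veselić, Jacobi's method is more accurate than QR, *SIAM J. Matrix Anal. Appl.*, **13** (1992), 1204–1245.

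[7] Z. Drmač, A tangent algorithm for computing the generalized singular value decomposition, *SIAM J. Numer. Anal.*, **35** (1998), 1804–1832.

[8] E. N. Epperly, A. Greenbaum and Y. Nakatsukasa, Stable algorithms for general linear systems by preconditioning the normal equations, preprint, 2025.

[9] G. H. Golub and Q. Ye, An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems, *SIAM J. Sci. Comput.*, **24** (2002), 312–334.

[10] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd edition, SIAM, Philadelphia, 2002.

[11] P. Kacham and D. P. Woodruff, Faster algorithms for Schatten-$p$ low rank approximation, in *Proceedings of APPROX/RANDOM*, 2024.

[12] A. V. Knyazev, Preconditioned eigensolvers—an oxymoron?, *Electron. Trans. Numer. Anal.*, **7** (1998), 104–123.

[13] D. Kressner, Y. Ma and M. Shao, A mixed precision LOBPCG algorithm, *Numer. Algorithms*, **94** (2023), 1653–1671.

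[14] Q. Liang and Q. Ye, Computing singular values of large matrices with an inverse-free preconditioned Krylov subspace method, *Electron. Trans. Numer. Anal.*, **42** (2014), 197–221.

[15] Q. Liang and Q. Ye, Deflation by restriction for the inverse-free preconditioned Krylov subspace method, *Numer. Algebra Control Optim.*, **6** (2016), 55–71.

[16] R. Mathias, Accurate eigensystem computations by Jacobi methods, *SIAM J. Matrix Anal. Appl.*, **16** (1995), 977–1003.

[17] R. B. Morgan and D. S. Scott, Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems, *SIAM J. Sci. Comput.*, **14** (1993), 585–593.

[18] C. C. Paige and M. A. Saunders, LSQR: An algorithm for sparse linear equations and sparse least squares, *ACM Trans. Math. Software*, **8** (1982), 43–71.

[19] L. Wu and A. Stathopoulos, A preconditioned hybrid SVD method for computing accurately singular triplets of large matrices, arXiv:1408.5535.

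[20] Q. Ye, Accurate inverses for computing eigenvalues of extremely ill-conditioned matrices and differential operators, *Math. Comp.*, **87** (2018), 237–259.
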